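# Network-flow matching is local: large-sample theory for the pair-of-pairs design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pair-of-pairs design for nested instrumental variables is built by sending a minimum-cost flow through the four arms of a completed trial. It is then analyzed as if its strata had been fixed before randomization. We study the design that the flow actually produces. We assume Poisson samples with covariate densities bounded above and below on a $d$-dimensional cube, squared distances, and a cost threshold of order $n^{-2/d}$ that sets the number of strata. For every dimension and every number of layers, the optimal flow is local: an added participant alters it more than $r$ typical spacings away with probability at most $Ce^{-c\sqrt r}$. Hence the total imbalance in any bounded function of the covariates has variance $o(n)$. Its mean depends on the order of the layers. For bounded outcomes and relevant instruments, we show that the published order gives valid intervals if $d\le3$, site selection is ignorable and the model is smooth. That order can undercover for $d=4$ and have coverage tending to zero for $d\ge5$, although treatment is randomized. A palindromic order gives valid intervals for the always-complier effect at the weaker-instrument site in every dimension, without smoothness and under hidden site selection. If sites are randomized too, a two-batch version does the same for the switcher effect.

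## 1 Introduction

### 1.1 Design-based analysis after matching

Suppose a trial offers a weak encouragement at site $a$ and a stronger one at site $b$. Under the nested instrumental variable (IV) assumption of Wang et al. (2024), anyone who complies with the first would comply with the second. Effects can then be learned for always-compliers, who respond to both, and for switchers, who respond only to the stronger one.

Chen, Li, Harhay and Zhang (2025) give a design-based analysis of these effects. Their pair-of-pairs design groups participants into strata with one member from each of the arms $1_a,0_a,1_b,0_b$. The strata come from a minimum-cost flow, in the tradition of Rosenbaum (1989), Karmakar et al. (2019) and Zhang et al. (2023). Their inference assumes that assignments are independent across strata and uniform within each treated-control pair.

The flow is computed from the realized assignments, so this assumption does not follow from randomization in the trial; Pimentel and Huang (2024) discuss the same issue for pairs. Whether the algorithm delivers the experiment that the analysis assumes is the question of this article.

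### 1.2 Optimal matching: how much can one participant change?

Nearest-neighbor matching has bias of order $n^{-2/d}$ in typical smooth models (Abadie and Imbens, 2006). For matching without replacement, Abadie and Imbens (2012) obtain normal limits when the control pool grows fast enough. When the groups have comparable sizes, units compete for partners, and matching can be inconsistent (Sävje, 2022). Guo and Rothenhäusler (2023) justify the paired randomization test after optimal matching on one continuous covariate and conjecture that it remains valid with three. Jin (2026), the closest work to ours, takes up that question for two groups with a smooth propensity score below one half.

The difficulty is dependence. A new participant can displace another, who displaces a third, and so on across the covariate space. With two groups, this cascade changes who is retained only at its ends. With more layers, it can add and drop members of the middle layers all along its route, so the whole cascade must be controlled. Krishnan and Ray (2024) prove uniqueness and qualitative stability for optimal partial matchings of a lattice with independent weights. Covariate distances lack this independence, because moving one participant changes all of that participant's distances.

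### 1.3 A large-sample theory for layered matching

We work with Poisson samples on a cube, squared distances and a cost threshold, as specified in Sections 2 and 3. The main result, Theorem 1, gives a stretched-exponential tail for the reach of the cascade. It holds for any dimension, any number of layers and any fixed threshold constant, including large ones at which competition for partners is intense.

Theorem 2 deduces that covariate imbalance is deterministic up to $o_p(\sqrt n)$. Validity of the matched analysis thus turns on an expectation, which symmetry can force to vanish. Theorem 3 shows that reordering the layers gives valid always-complier inference at site $a$ in every dimension, and gives conditions for the switcher effect. Theorem 4 shows that the published order can fail from dimension four onward.

Section 2 defines the designs and Section 3 the sampling model and estimands. Section 4 states the results and Section 5 discusses their scope. Supplemental Material A contains the proofs.

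## 2 Study design

### 2.1 The layered network

Participants have covariates in $[0,1]^d$ and belong to one of $K\ge2$ ordered layers. A *stratum* is a tuple $(x_1,\dots,x_K)$ with one participant from each layer. Consecutive members are *partners*, joined by a *link*. The cost of the stratum is
$$c(x_1,\dots,x_K)=\sum_{k=1}^{K-1}|x_{k+1}-x_k|^2 .$$
A *design* is a set of disjoint strata. For a given number $I$ of strata, the cheapest design is the minimum-cost flow of Chen et al. (2025, Section 2.3), where $K=4$. Their formulation takes $I$ as an input. We choose it by a threshold, as in Rosenbaum (2012).

**Definition 1 (Threshold design).** Fix $\gamma>0$ and let $h=\gamma n^{-1/d}$, where $n$ is the sample size parameter. The threshold design maximizes
$$\sum_{i=1}^I\{h^2-c(x_{i1},\dots,x_{iK})\}$$
over all designs of all sizes.

This design is the minimum-cost flow for its own value of $I$. For a function $f$, the *imbalance* between layers $k$ and $l$ is
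$$B_{kl}(f)=\sum_{i=1}^I\{f(x_{ik})-f(x_{il})\}.$$

### 2.2 Ordering the four arms

We compare three ways to place the arms in the network.

- The *serial design* uses the published order $(1_a,0_a,1_b,0_b)$.
- The *palindromic design* uses $(1_a,1_b,0_b,0_a)$. Reversing this network exchanges treatment and control within each site.
- The *two-batch design* splits participants by independent fair coins. It uses $(1_a,1_b,0_b,0_a)$ in one batch and $(1_b,1_a,0_a,0_b)$ in the other, and pools the strata.

Each produces strata with one treated-control pair per site, so the same analysis applies to all three.

## 3 Notation and causal estimands

### 3.1 Sampling and potential outcomes

**Assumption 1 (Sampling).** The layers are independent Poisson processes on $[0,1]^d$ with intensities $n\rho_1,\dots,n\rho_K$. The $\rho_k$ are fixed measurable functions lying between two positive constants.

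In the trial, a participant with covariates $X$ and site $G$ has a potential treatment received $D(z)\in\{0,1\}$ and a potential outcome $R(z)$ for each arm $z$.

**Assumption 2 (Randomization within sites).** Both arms of site $g$ have intensity $n\rho_g$. Given all covariates, sites and arms, the participants' vectors of potential values are independent, with laws depending only on their own $(X,G)$.

These assumptions describe Poisson accrual followed by a fair coin at each site. We call site *ignorable* if the laws in Assumption 2 do not depend on $G$, and *randomized* if also $\rho_a=\rho_b$.

**Assumption 3 (Regularity and relevance).** Outcomes are bounded. Let $\iota_g(x)=E\{D(1_g)-D(0_g)\mid X=x,G=g\}$. There is $c_0>0$ such that, for all $x$, $z$ and real $t$,
$$\iota_a(x)\ge c_0,\qquad \iota_b(x)-\iota_a(x)\ge c_0,\qquad \operatorname{Var}\{R(z)-tD(z)\mid X,G\}\ge c_0 .$$

### 3.2 Estimands and confidence sets

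Let $\bar r_g$ and $\bar d_g$ be the averages of $R(1_g)-R(0_g)$ and $D(1_g)-D(0_g)$ over all $4I$ matched participants, and put
$$\kappa=\frac{\bar r_a}{\bar d_a},\qquad \lambda=\frac{\bar r_b-\bar r_a}{\bar d_b-\bar d_a}.$$
Under exclusion, monotonicity and nesting, these are the sample average effects among always-compliers and switchers (Chen et al., 2025, Section 3).

Define $\kappa^\circ$ and $\lambda^\circ$ likewise, with $\bar r_g$ and $\bar d_g$ averaged over the $2I$ matched participants of site $g$. Then $\kappa^\circ$ is the effect among the matched always-compliers of site $a$. The ratio $\lambda^\circ$ compares two different groups of people and need not be a switcher effect.

Let $V_i^g(t)$ be the treated-minus-control difference in $R-tD$ in the site-$g$ pair of stratum $i$. Take $V_i=V_i^a$ for $\kappa,\kappa^\circ$ and $V_i=V_i^b-V_i^a$ for $\lambda,\lambda^\circ$. The confidence set of Chen et al. is
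$$\{t:\ |\bar V(t)|\le z_{1-\alpha/2}S(t)\},\qquad S^2(t)=\frac1{I(I-1)}\sum_{i=1}^I\{V_i(t)-\bar V(t)\}^2. \tag{1}$$
We call it *valid* for an estimand if its coverage probability has lower limit at least $1-\alpha$ as $n\to\infty$.

## 4 Locality and inference after network-flow matching

### 4.1 Locality of the optimal flow

Add a participant at $x$ to any one layer and recompute the threshold design. Call an original participant *changed* if its set of partners is altered; an unmatched participant has no partners. Let $\mathcal R(x)$ be the largest distance from $x$ to a changed participant, in units of $h$, or zero if there is none.

**Theorem 1 (Locality).** *Let $d\ge1$, $K\ge2$ and $\gamma>0$, and suppose Assumption 1 holds. There are $C,c>0$, depending only on $d$, $K$, $\gamma$ and the bounds on the $\rho_k$, such that for every $n$, almost every $x$ and every $r\ge0$,*
$$\Pr\{\mathcal R(x)>r\}\le Ce^{-c\sqrt r}.$$

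The proof compares passing through a region with stopping there. At most two participants in the first and last layers enter or leave the design, and we regard these as the places where the cascade stops. Beside a participant who borders an empty region, we insert a reflected copy of that participant's stratum, stretched according to the dual prices. The copy can absorb the cascade and cannot interact with anyone else. Peeling outward from a naturally empty ball extends the comparison to participants in general position. The probability of crossing a shell is then at most a constant times the probability of stopping in it, up to a small error. This forces decay.

### 4.2 Covariate imbalance

The first statement below shows that a large threshold constant discards little beyond what the overlap of the layers requires.

**Proposition 1 (Number of strata).** *Under Assumption 1, $\Pr(I\ge cn)\to1$ for some $c>0$, and*
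$$\liminf_{\gamma\to\infty}\ \liminf_{n\to\infty}\ E(I)/n\ \ge\int\min_k\rho_k .$$

**Theorem 2 (Imbalance).** *Under Assumption 1, for every $d$, $K$, $\gamma$, $k$ and $l$:*

*(a) $\operatorname{Var}B_{kl}(f)=o(n)$ for bounded measurable $f$, and $\operatorname{Var}B_{kl}(f)=O(n^{1-2/d})$ for Lipschitz $f$.*

*(b) If $\rho_j=\rho_{K+1-j}$ for all $j$, then $EB_{k,K+1-k}(f)=0$ for bounded measurable $f$.*

*(c) If every $\rho_j$ is $C^1$ and $f$ is $C^2$ on the closed cube, then $EB_{kl}(f)=O(n^{1-2/d})$.*

**Remark 1.** Summing matched distances gives only $|B_{kl}(f)|=O_p(n^{1-1/d})$ for Lipschitz $f$, which is too weak for inference once $d\ge2$. The variance bound in (a) has the order one would obtain if the $I$ within-stratum differences had independent random signs.

### 4.3 Inference for always-compliers and switchers

**Theorem 3 (Validity).** *Suppose Assumptions 1–3 hold, and fix any $\gamma>0$.*

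*(a) With the palindromic design, (1) is valid for $\kappa^\circ$ and $\lambda^\circ$ in every dimension. Site need not be ignorable.*

*(b) With the two-batch design and randomized sites, (1) is valid for $\kappa$ and $\lambda$ in every dimension.*

*(c) Suppose $d\le3$, site is ignorable, $\rho_a$ and $\rho_b$ are $C^1$, and the conditional means of $D(z)$ and $R(z)$ given $X$ are $C^2$ on the closed cube. Then (1) is valid for $\kappa$ and $\lambda$ with any order of the layers.*

Parts (a) and (b) do not even require the outcome regressions to be continuous. For the serial design, the restriction on $d$ in (c) cannot be removed.

**Theorem 4 (Failure of the serial order).** *For every $d\ge4$ and $\gamma>0$ there is a trial with no treatment effect, satisfying every condition of Theorem 3(c) except $d\le3$, with the following property. Under the serial design, the probability that (1) covers $\kappa=\kappa^\circ=0$ has upper limit strictly below $1-\alpha$ if $d=4$, and tends to zero if $d\ge5$.*

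**Remark 2.** The threshold at $d=4$ is familiar from observational two-group matching, where the groups have different covariate laws. Here the two arms being compared have the same law, and the network creates the bias. Controls at site $a$ are linked to site $b$, while treated participants at site $a$ are not. In the same trial, the palindromic design is valid by Theorem 3(a).

## 5 Summary and discussion

In the model studied here, network-flow matching removes the random part of covariate imbalance at the $\sqrt n$ scale in every dimension. It can leave a systematic part that depends on the shape of the network. When treatment is randomized within sites, a network that is symmetric in treatment and control removes the within-site part of this bias at no extra computational cost.

The guarantees average over sampling and do not assert that assignments are uniform given the strata. The constants in Theorem 1 are too large for numerical use. We have not treated estimated or rank-based distances, the partly biased sensitivity analysis of Chen et al., or the effect $\lambda$ with nonrandomized sites and $d\ge4$.

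Some discarding is necessary: if all arms have the same size and everyone is retained, matching leaves the imbalance unchanged. The cancer screening analysis of Chen et al. retains the whole smallest arm in each age group and uses mostly categorical covariates. It lies outside our assumptions, and we draw no conclusion about its reported intervals.

## Supplemental Material A: Proofs

The proof of Theorem 1 borrows two general devices. Comparing influences by local modification goes back to Aizenman and Grimmett (1991), and the final iteration is the hole-filling argument of Widman (1971).

### A.1 Conventions and lemmas

In A.1–A.3 we divide all lengths by $h$. The sample $\omega$ is then a Poisson process of layer-labelled points on $\Omega=[0,1/h]^d$. Its intensity $\mu$ has density between two positive constants in each layer. The constants $C,c$ may change from line to line and never depend on $n$ or $x$.

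The *reward* of a stratum is one minus its cost. Write $M(\omega)$ for the optimal design and $F(\omega)$ for its total reward. Distinct designs have distinct reward polynomials in the coordinates, so ties occur only on a Lebesgue null set, which we discard throughout. Strata in an optimal design have links of length at most one, and hence diameter at most $K-1$. Set $L=2K$.

We use two standard facts (Last and Penrose, 2017, Theorems 4.4 and 18.7). The Mecke formula states that, for $\phi\ge0$,
$$E\sum_{u_1,\dots,u_j\in\omega\ \mathrm{distinct}}\phi(u,\omega-\{u_1,\dots,u_j\})=\int E\phi(u,\omega)\,\mu^j(du).$$
Dividing by $j!$ and summing over $j$ gives
$$E\sum_{S\subseteq\omega\cap A}\phi(\omega-S)=e^{\mu(A)}E\phi(\omega).\tag{2}$$
The Poincaré inequality states that, for square-integrable $\phi$,
$$\operatorname{Var}\phi(\omega)\le\int E\{\phi(\omega+x)-\phi(\omega)\}^2\,\mu(dx).\tag{3}$$

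Fix the added point $x$ and put
$$W(\omega)=F(\omega+x)-F(\omega)\in[0,1].$$
A *terminal* of $\omega$ is a point of $\omega$ in layer $1$ or $K$ that is used by exactly one of $M(\omega)$ and $M(\omega+x)$.

**Lemma 1 (One cascade).** *There are at most two terminals. Every changed point is joined to $x$ by a path through changed points with steps of length at most one.*

*Proof.* Replace each point by an in-node and an out-node joined by an arc of capacity one. Links run from out-nodes to in-nodes of the next layer. Add a root, with arcs of cost $0$ to layer $1$ and arcs of cost $-1$ from layer $K$. Designs are exactly the integral circulations.

The difference of the two optimal circulations is a sum of simple cycles, each agreeing in sign with that difference (Ahuja et al., 1993, Chapter 3). A cycle avoiding $x$ could be added to the first circulation and subtracted from the second. Both operations would strictly increase cost, which is impossible. The capacity at $x$ is one, so the difference is zero or a single simple cycle through $x$. This cycle has at most two arcs at the root and stays connected when the root is deleted. ∎

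**Lemma 2 (Prices).** *Fix a finite configuration, possibly with fees subtracted for using particular points. Let $F^*$ be the optimal reward and $g$ its decrease when a point $v$ is deleted. There are prices $\pi(u)\ge0$ with total $F^*$ and with $\pi(v)=g$, such that every stratum has total price at least its reward. Equality holds for the strata of an optimal design.*

*Proof.* The linear relaxation of packing strata is a flow problem, so it has an integral optimum. Its dual variables are prices that cover every stratum's reward. Charge an extra fee $g$ for $v$. The optimum becomes $F^*-g$ and is attained without $v$, so complementary slackness gives $v$ price zero. Now replace that fee by the price $\pi(v)=g$. The last assertion is again complementary slackness. ∎

### A.2 Reflection at an exposed point

Let $\varepsilon>0$ be a small constant, fixed in A.3. A point $v\in\omega$ is *exposed* if there is a unit vector $\nu$ such that:

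- (E1) $\nu\cdot(u-v)<0$ for every other $u\in\omega$ within distance $L$ of $v$;
- (E2) $|\nu\cdot(u-u')|\ge\varepsilon$ for distinct $u,u'\in\omega$ within $2L$ of $v$;
- (E3) $\Omega$ contains the ball of radius $\varepsilon^2$ about $u+t\nu$ whenever $u\in\Omega$, $|u-v|\le L$ and $\varepsilon\le t\le L$.

An exposed point remains exposed when other points are deleted.

**Lemma 3 (Reflection).** *Let $\varepsilon$ be sufficiently small in terms of $K$. Let $v$ be exposed in $\omega$, with $|v-x|>2L$. Consider tuples $\zeta$ of $K-1$ new points in $\Omega$ within $L$ of $v$, one in each layer other than that of $v$. The set of $\zeta$ that contain a terminal of $\omega+\zeta$ has Lebesgue measure at least*
$$c\,|W(\omega)-W(\omega-v)|,$$
*where $c>0$ depends only on $d$, $K$ and $\varepsilon$.*

*Proof.* Write $\delta=|W(\omega)-W(\omega-v)|$ and assume $\delta>0$.

**Step 1: Reduce to a small perturbation.** Charge a fee $\tau\in[0,1]$ for using $x$. The optimal reward on $\omega+x$ becomes
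$$F_\tau(\omega)=\max\{F(\omega),F(\omega+x)-\tau\}.$$
Let $g_\tau=F_\tau(\omega)-F_\tau(\omega-v)\ge0$. Then $|g_0-g_1|=\delta$. Subdividing $[0,1]$ gives $\tau,\tau'$ with
$$|\tau-\tau'|\le\varepsilon^5,\qquad g_\tau-g_{\tau'}\ge\varepsilon^5\delta/2.\tag{4}$$

Since $g_\tau>0$, an optimal design at fee $\tau$ has a stratum $(x_1,\dots,x_K)$ with $x_m=v$ for some $m$. This stratum does not contain the distant point $x$. Take the prices of Lemma 2 at fee $\tau$, and put $p_k=\pi(x_k)$. Then $p_m=g_\tau$ and
$$c(x_1,\dots,x_K)+\sum_{k\ne m}p_k=1-g_\tau.\tag{5}$$

**Step 2: Construct the reflected stratum.** Let $\eta(u)=\nu\cdot(v-u)$ and $\eta_k=\eta(x_k)$. Thus $\eta_m=0$ and $\eta_k\ge\varepsilon$ for $k\neq m$. For $k\ne m$, let $k'$ be the adjacent index in the direction of $m$. Define
$$H_m=0,\qquad H_k=H_{k'}+\sqrt{(\eta_k-\eta_{k'})^2+p_k},\qquad y_k=x_k+(\eta_k+H_k)\nu .$$
Then $y_m=v$, and for $k\ne m$,
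$$|y_k-y_{k'}|^2=|x_k-x_{k'}|^2+p_k.\tag{6}$$
By (5), the stratum $(y_1,\dots,y_K)$ has reward $g_\tau>0$. In particular $|y_k-v|\le K-1$.

We claim that $H_k^2\ge\eta_k^2+p_k$ for $k\ne m$. By induction, $H_{k'}\ge\eta_{k'}\ge0$. With $q=|\eta_k-\eta_{k'}|$, we have
$$H_k\ge\eta_{k'}+\sqrt{q^2+p_k},\qquad 0\le\eta_k\le\eta_{k'}+q,$$
and squaring proves the claim. Hence, for $k\ne m$ and any $u\in\omega-v$ within $L$ of $v$,
$$|u-y_k|^2-|u-x_k|^2=H_k^2-\eta_k^2+2\eta(u)(H_k+\eta_k)\ge p_k+4\varepsilon^2.\tag{7}$$

Give the new points price zero. Define the *slack* of a stratum as its total price minus its reward at fee $\tau$. Call a stratum *mixed* if it links a new point to an old point other than $v$.

If that old point is farther than $L$ from $v$, the link has length at least $3$, so the slack is at least $8$. In any stratum without such a long link, replace each new $y_k$ by $x_k$. The resulting old stratum has nonnegative slack. The replacement adds $p_k$ to the price. By (6) and (7), it lowers the cost of the link between layers $k$ and $k'$ by at least $p_k$, and it raises no link's cost. A link that made the stratum mixed saves a further $4\varepsilon^2$. Thus every stratum has nonnegative slack, and every mixed stratum has slack at least $4\varepsilon^2$.

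**Step 3: Perturb the new points.** For $k\ne m$, put
$$\zeta_k=y_k+w_k+s\nu\,\mathbf 1\{k\in\{1,K\}\},\qquad |w_k|\le\varepsilon^5,\quad |s|\le\varepsilon^3 .$$
These points lie within $L$ of $v$. They lie in $\Omega$ by (E3), since $\varepsilon\le\eta_k+H_k\le L$.

Call each nonempty set among $\{\zeta_k:k<m\}$ and $\{\zeta_k:k>m\}$ a *wing*. A stratum that uses a new point and is not mixed must contain $v$ and that point's entire wing.

Fix $w$. For the wing with outer index $k\in\{1,K\}$, the perturbation changes its cost, including the link to $v$, by
$$a_k(s)=2s(H_k-H_{k'})+O(\varepsilon^5).$$
By (E2) and (6), $\varepsilon\le H_k-H_{k'}\le1$. So for small $\varepsilon$,
$$a_k(\varepsilon^3)\ge\varepsilon^4,\qquad a_k(-\varepsilon^3)\le-\varepsilon^4,\qquad |a_k(s)|\le 3\varepsilon^3.$$

After the perturbation, mixed strata have slack at least $3\varepsilon^2$. Any other stratum has slack at least the sum of $a_k(s)$ over its wings. A design's reward is at most the total price $F_\tau(\omega)$ minus the slacks of its strata. A design with a mixed stratum therefore earns at most $F_\tau(\omega)-2\varepsilon^2$. Changing the fee to $\tau'$ changes the difference between any two rewards by at most $\varepsilon^5$, so such a design is optimal at neither fee.

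For the remaining designs, let the *state* $A$ be the set of wings used. The best reward in state $A$ at fee $\sigma\in\{\tau,\tau'\}$ has the form
$$J_{A,\sigma}-\sum_{k\in A}a_k(s),$$
where $J_{A,\sigma}$ does not depend on $s$. The price bound gives $J_{A,\tau}\le F_\tau(\omega)$. Also
$$J_{\emptyset,\sigma}=F_\sigma(\omega),\qquad J_{\mathrm{all},\sigma}=F_\sigma(\omega-v)+g_\tau,$$
and both equal $F_\tau(\omega)$ when $\sigma=\tau$.

At fee $\tau$, the empty state thus wins by at least $\varepsilon^4$ when $s=\varepsilon^3$, and the full state wins by at least $\varepsilon^4$ when $s=-\varepsilon^3$. The same states win at fee $\tau'$.

**Step 4: Measure the set on which the states differ.** Let $\Psi(s)=F_\tau(\omega+\zeta)-F_{\tau'}(\omega+\zeta)$. Step 3 gives
$$\Psi(\varepsilon^3)-\Psi(-\varepsilon^3)=g_\tau-g_{\tau'}.$$
The function $\Psi$ is $C$-Lipschitz. Its derivative vanishes at almost every $s$ at which the two fees share an optimal state. By (4), they share none on a set of $s$ of measure at least $c\delta$.

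An optimal design at either fee is $M(\omega+\zeta)$ or $M(\omega+\zeta+x)$. For these $s$, the two designs therefore differ in their use of a wing, whose outer point is a terminal. Integrate over $w$. For each $s$ the map $w\mapsto\zeta$ is a translation, so Fubini's theorem gives the result. ∎

For a set $A$, let $T(A)$ be the expected number of terminals in $A$, and let $A^{+}$ be the $L$-neighborhood of $A$.

**Lemma 4.** *If $A$ is at distance more than $2L$ from $x$, then*
$$E\sum_{v\in\omega\cap A\ \mathrm{exposed}}|W(\omega)-W(\omega-v)|\le C\,T(A^+).$$

*Proof.* Apply Lemma 3, the lower bound on the intensities, and the Mecke formula for $\zeta$. The left side is at most $C$ times the expected number of pairs $(v,\zeta)$ in $\omega$ such that $v\in A$ is exposed in $\omega-\zeta$, while $\zeta$ lies within $L$ of $v$ and contains a terminal of $\omega$. By (E2), any such $v$ has at most $C$ points within $2L$. Each terminal is therefore counted at most $C$ times, and it lies in $A^+$. ∎

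### A.3 Proof of Theorem 1

**Step 1: Good boxes.** We choose a large $r_0\ge(d+1)L+1$, then a large $\ell$, and then a small $\varepsilon$. If the side of $\Omega$ is less than $\ell$, the theorem is trivial. Otherwise partition $\Omega$ into congruent cubes, called boxes, with side in $[\ell,2\ell]$.

Let $\Delta=2\sqrt d\,\ell$, and let $Q^*$ be the $2\Delta$-neighborhood of a box $Q$. Inside $Q$, fix an ordered maximal family of disjoint balls of radius $r_0$.

Call $Q$ *good* if one of these balls, with center $o$, satisfies the following conditions. All points mentioned belong to $\omega\cap Q^*$, and $\nu_v=(o-v)/|o-v|$.

- (G1) The ball is empty.
- (G2) For each point $v$, at most $d$ other points lie in
$$A(v)=\{u:\ |u-v|\le(d+1)L,\ \ \nu_v\cdot(u-v)\ge0,\ \ |u-o|\ge|v-o|\}.$$
- (G3) $|\nu_v\cdot(u-u')|\ge\varepsilon$ for all points $v$ and $u\ne u'$.
- (G4) For each point $y$ and distinct sets $N,N'$ of at most two other points,
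$$\Big|\sum_{u\in N}(u-y)-\sum_{u\in N'}(u-y)\Big|\ge\varepsilon.$$

Goodness depends only on $\omega\cap Q^*$ and is preserved by deleting points. By (G3), it bounds the number of points in $Q^*$.

We show that a box is good with probability as close to one as desired. Expanding $|u-o|^2\ge|v-o|^2$ shows that every $u\in A(v)$ satisfies
$$0\le\nu_v\cdot(u-v)\le\frac{(d+1)^2L^2}{2|v-o|}.$$
So $A(v)$ has volume at most $C/|v-o|$.

A violation of (G2) involves $d+2$ points. If a ball is the first empty one after these points are added, it was among the first $d+3$ empty ones before. By the Mecke formula, the first empty ball therefore violates (G2) with probability at most
$$(d+3)\,C\int_{r_0}^\infty r^{d-1}r^{-(d+1)}\,dr\le C/r_0,$$
where $C$ does not depend on $r_0$ or $\ell$.

Given $r_0$, some ball is empty with probability tending to one as $\ell\to\infty$. Given both, a violation of (G3) or (G4) confines one point to a slab of width $2\varepsilon$ or a ball of radius $\varepsilon$ determined by the other points. Its probability tends to zero with $\varepsilon$. We also require $\varepsilon\le1/(2\Delta)$.

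The range of dependence between boxes, measured in boxes, depends only on $d$. A self-avoiding path of $j$ touching boxes thus contains a fixed fraction of mutually independent ones. At most $3^{dj}$ such paths start at a given box. We can therefore fix the constants so that
$$\Pr(\text{a given box starts a self-avoiding path of }j\text{ bad boxes})\le e^{-j}.\tag{8}$$

**Step 2: Peel a good box.** We claim that, if $Q$ is good, successive deletions of exposed points of $Q^*$ remove every point within $K$ of $Q$.

Let $v_0$ be the remaining point nearest to $o$, and suppose $|v_0-o|\le\Delta+K$. Put $\nu=\nu_{v_0}$. From $v_j$, move to another remaining point $v_{j+1}$ within distance $L$ with $\nu\cdot(v_{j+1}-v_j)\ge0$, if one exists. For large $\ell$, all points involved lie in $Q^*$. By (G3) each move strictly increases the $\nu$-coordinate.

If $d+1$ moves were possible, they would give $d+1$ other points of $A(v_0)$, contradicting (G2). The walk therefore stops at a point $v$ within $dL$ of $v_0$. This point satisfies (E1) and (E2).

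For (E3), take $u$ and $t$ as there and set $\theta=t/|o-v_0|\in[\varepsilon^2,1]$. Then
$$u+t\nu=(1-\theta)u+\theta(o+u-v_0).$$
The unit ball about $o+u-v_0$ lies in the empty ball, and hence in $\Omega$. Convexity gives (E3).

Delete $v$ and repeat until no point remains within $\Delta+K$ of $o$. This proves the claim.

Now let $S$ be any set of points within $K$ of $Q$. Apply the same sequence of deletions to $\omega-S$, skipping absent points. Each deleted point is still exposed, and the final configuration does not depend on $S$. Telescoping gives, for any two such sets $S$ and $S'$,
$$|W(\omega-S)-W(\omega-S')|\le2\,\Xi_Q(\omega),\tag{9}$$
where
$$\Xi_Q(\omega)=\sum_{U\subseteq\omega\cap Q^*}\ \sum_{v\in Q^*\ \text{exposed in }\omega-U}|W(\omega-U)-W(\omega-U-v)|.$$
If $Q^*$ is farther than $2L$ from $x$, then (2) and Lemma 4 give
$$E\,\Xi_Q\le C\,T(Q^{*+}).\tag{10}$$

**Step 3: Count changed points in a good box.** Keep $Q^*$ farther than $2L$ from $x$. Fix $\omega$ and a layer. Consider positions $y\in Q$ such that $Q$ is good for $\omega+y$, and $y$ is changed when $x$ is added to $\omega+y$. If any exist, $Q$ is also good for $\omega$.

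Let $S$ and $S'$ be the other members of the stratum of $y$ before and after adding $x$, with $\emptyset$ meaning unmatched. Both are subsets of $\omega$ within $K$ of $Q$. Let $\varphi_S(y)$ be the reward of the stratum $S+y$, with $\varphi_\emptyset=0$. Optimality before and after adding $x$ gives
$$0\le\varphi_S(y)-\varphi_{S'}(y)+F(\omega-S)-F(\omega-S')\le W(\omega-S')-W(\omega-S).$$
By (9), $\varphi_S(y)-\varphi_{S'}(y)$ lies in an interval of length at most $2\Xi_Q(\omega)$ that does not depend on $y$.

This difference is a polynomial of degree at most two in $y$. The partners of $y$ differ, so by (G4) some partial derivative has absolute value at least $2\varepsilon/\sqrt d$. Integrating along lines in each coordinate direction shows that these $y$ occupy volume at most $C\,\Xi_Q(\omega)$. There are at most $C$ choices of $S,S'$. The Mecke formula and (10) now give
$$\Pr(Q\text{ is good and contains a changed point})\le C\,T(Q^{*+}).\tag{11}$$

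**Step 4: Iterate over shells.** Let $P(t)=\Pr\{\mathcal R(x)>t\}$, and let $T(t)$ be the expected number of terminals farther than $t$ from $x$. Lemma 1 gives $T(t)\le2P(t)$.

Take $t\ge2L$ and $s\ge20\Delta$, and suppose $\mathcal R(x)>t+s$. By Lemma 1, a path of changed points crosses the shell about $x$ with radii $t+4\Delta$ and $t+s-4\Delta$. The boxes containing its points in this shell include a self-avoiding path of at least $cs$ boxes.

Either all these boxes are bad, or one is good and contains a changed point. For every box meeting this shell, $Q^{*+}$ lies between radii $t$ and $t+s$, and these sets have bounded overlap. By (8) and (11),
$$P(t+s)\le C\{T(t)-T(t+s)\}+C(t+s)^de^{-cs}.\tag{12}$$
Substitute $T(t+s)\le2P(t+s)$ and rearrange. For a constant $\vartheta<1$,
$$T(t+s)\le\vartheta\,T(t)+C(t+s)^de^{-cs}.$$

For large $r$, take $s=\sqrt r$ and iterate over $t=s,2s,\dots$. This yields
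$$T(js)\le2\vartheta^{j-1}+Cr^de^{-c\sqrt r},\qquad 1\le j\le\sqrt r.$$
Apply (12) with $t=(\lfloor\sqrt r\rfloor-1)s$ to obtain $P(r)\le Ce^{-c\sqrt r}$. Enlarging $C$ covers small $r$. ∎

### A.4 Proofs of Proposition 1 and Theorem 2

We return to the original scale, so $F$ is now the maximum in Definition 1.

*Proof of Proposition 1.* Partition the cube into cells of side $s$, and let $N_k$ be a cell's count in layer $k$. Forming strata within cells gives
$$h^2I\ge F\ge(h^2-Kds^2)\sum_{\text{cells}}\min_kN_k .$$
For the first claim, take $s\sim h/(2\sqrt{Kd})$. The sum has order $n$ independent terms, each positive with probability bounded below.

For the second, take $s\sim\gamma^{1/2}n^{-1/d}$ and use $E\min_kN_k\ge\min_kEN_k-\sum_k(EN_k)^{1/2}$. The means have order $\gamma^{d/2}$, and each is at least $n\int_{\text{cell}}\min_k\rho_k$. Also $s^2/h^2\to1/\gamma$. Let $\gamma\to\infty$. ∎

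*Proof of Theorem 2(a).* Let $\delta_x$ be the change in $B_{kl}(f)$ when $x$ is added. Every stratum created or destroyed contains $x$ or a changed point. It therefore lies within $\{\mathcal R(x)+K\}h$ of $x$.

Let $N_x$ count the points of $\omega+x$ in this ball. Split according to the integer part of $\mathcal R(x)$ and apply Cauchy–Schwarz, Theorem 1 and Poisson moment bounds. This gives $EN_x^4\le C$.

For Lipschitz $f$, we have $|\delta_x|\le ChN_x$. By (3), the variance is $O(nh^2)$.

For bounded $f$, extend $f$ by zero and put
$$m(t)=\sup_{|u|\le t}\int|f(y+u)-f(y)|\,dy.$$
Translation is continuous in $L^1$, so $m(t)\to0$ as $t\to0$. On $\{\mathcal R(x)\le r\}$, we have $|\delta_x|\le2\sum|f(u)-f(u')|$, summed over pairs of points of $\omega+x$ within $(r+K)h$ of $x$. The Mecke formula gives
$$\int E\big[|\delta_x|\,\mathbf 1\{\mathcal R(x)\le r\}\big]\,dx\le C_r\,m\{2(r+K)h\}\to0.$$
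With Theorem 1, this shows that $\delta_x\to0$ in probability when $x$ is uniform on the cube. Since $|\delta_x|\le CN_x$, the squares are uniformly integrable. Hence $\int E\delta_x^2\,dx\to0$, and (3) proves (a).

Summing in the same way over all pairs within $Kh$ of each other gives a bound used below:
$$E\sum_i|f(x_{ik})-f(x_{il})|\le Cn\,m(Kh)=o(n).\tag{13}$$

*Proof of (b).* Reversing the layers preserves all costs and the law of the sample. It changes the sign of $B_{k,K+1-k}(f)$.

*Proof of (c).* For a new point $y$ in layer $k$, let $g_k(y)=E\{F(\omega+y)-F(\omega)\}$. This function is Lipschitz and takes values in $[0,h^2]$. Almost everywhere, the gradient of $F(\omega+y)$ in $y$ is $2\sum(u-y)$, summed over the partners $u$ of $y$. For a $C^1$ vector field $\xi$, the Mecke formula gives
$$2E\sum_i\ \sum_{j:\,|j-k|=1}\xi(x_{ik})\cdot(x_{ij}-x_{ik})=n\int\rho_k\,\xi\cdot\nabla g_k.\tag{14}$$
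By the divergence theorem, the right side is $O(nh^2)$.

Take $\xi=\nabla f$. Each summand on the left equals $f(x_{ij})-f(x_{ik})+O(h^2)$. Sum (14) over $k\le k_0$, where $k_0<K$. The terms cancel except for the link from $k_0$ to $k_0+1$, so $EB_{k_0+1,k_0}(f)=O(nh^2)$. Summing over consecutive layers proves (c). ∎

### A.5 Proof of Theorem 3

Partition the arms into *groups*: the two sites in case (a), and one group of four in cases (b) and (c). Within a group, the law of a participant's potential values given $X$ does not depend on the arm.

**Step 1: Imbalance within groups.** Let $f$ be a conditional mean of some $D(z)$ or $R(z)$ in a group. The imbalance in $f$ between two arms of that group has variance $o(n)$ by Theorem 2(a). Its mean is $o(\sqrt n)$ in each case.

- In (a), it is zero by Theorem 2(b).
- In (b), the batches have the same law as layered samples. By reversal, the two outer layers have equal expected totals of $f$, as do the two inner layers. Each arm is outer in one batch and inner in the other, so the mean is zero.
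- In (c), it is $O(n^{1-2/d})=o(\sqrt n)$ by Theorem 2(c).

All these imbalances are therefore $o_p(\sqrt n)$.

**Step 2: Decompose the statistic.** Write $V_i(t)=\sum_zY_z(u_{iz};t)$. Here $u_{iz}$ is the member of stratum $i$ in arm $z$, and
$$Y_z(u;t)=\epsilon_z\{R_u(z)-tD_u(z)\},$$
with $\epsilon_z\in\{0,\pm1\}$ the contrast coefficient. Let $\bar Y_z(u;t)$ be the average of $Y_{z'}(u;t)$ over $z'$ in the group of $z$. Put
$$\theta_i(t)=\sum_z\bar Y_z(u_{iz};t),\qquad U_i(t)=V_i(t)-\theta_i(t).$$
The estimand $t^*$ is the root of $\sum_i\theta_i(t)=0$.

Condition on all covariates, arms and batches, denoted by $\mathcal X$. This fixes the design and leaves participants independent. Within each group, the functions $Y_z-\bar Y_z$ sum to zero. So the intercept and slope of the affine function $\sum_iE\{U_i(t)\mid\mathcal X\}$ are linear combinations of the imbalances in Step 1. Both are $o_p(\sqrt n)$. In particular, the slope of $\sum_iU_i(t)$ is $O_p(\sqrt n)$.

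Let $t_n$ be the root of $\sum_iE\{\theta_i(t)\mid\mathcal X\}=0$. By Assumption 3, (13) and Proposition 1, this function has absolute slope at least $c_0I/2$ with probability tending to one. Hence $t_n$ is bounded with probability tending to one, and $t^*-t_n=o_p(1)$. Consequently
$$\sum_iV_i(t^*)=\sum_iU_i(t^*)=\sum_i\big[U_i(t_n)-E\{U_i(t_n)\mid\mathcal X\}\big]+o_p(\sqrt n).\tag{15}$$

**Step 3: Compare variances.** At a common covariate value, within each group,
$$\sum_z\operatorname{Var}(Y_z-\bar Y_z)\le\sum_z\operatorname{Var}(Y_z),$$
because subtracting an average is an orthogonal projection. These variances are quadratics in $t$ whose coefficients are bounded measurable functions of the covariates. By (13), the conditional variance of the last sum in (15) is at most
$$\sigma_n^2+o_p(n),\qquad\text{where}\quad\sigma_n^2=\sum_i\operatorname{Var}\{V_i(t_n)\mid\mathcal X\}\ge c_0I.$$

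The expected sample variance of independent variables is at least their average variance. Boundedness, the conditional law of large numbers and $t^*-t_n=o_p(1)$ thus give $I^2S^2(t^*)\ge\sigma_n^2-o_p(n)$.

The centered summands in (15) are bounded and conditionally independent. Apply Lyapunov's central limit theorem when their total variance has order $n$, and Chebyshev's inequality when it is $o(n)$. It follows that
$$\limsup_n\Pr\{|\bar V(t^*)|>z_{1-\alpha/2}S(t^*)\}\le\alpha.\qquad∎$$

### A.6 Proof of Theorem 4

Let $f(x)$ be the first coordinate of $x$. For a small $\beta\in(0,1)$, take
$$\rho_a=1+f,\qquad \rho_b=1+\beta-f .$$
Independently of everything else, let each participant be an always-complier, a switcher or a never-taker with equal probabilities. Let $R(z)=f(X)+e$ for every $z$, where $e$ is an independent random sign. All the required conditions hold, and there is no treatment effect.

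In the serial design, layers 1 and 2 are the arms of site $a$. Apply (14) with $k=1$ and $\xi=\nabla f$, and integrate by parts:
$$2EB_{12}(f)=n\Big(\int_{[0,1]^d}g_1+\int_{\{f=0\}}g_1-2\int_{\{f=1\}}g_1\Big).\tag{16}$$

A new point on the face $\{f=1\}$ can be used only if a layer-3 point lies within $2h$. On that face, therefore, $g_1\le C(\beta+h)h^2$.

For $y\in[1/4,1/2]^d$, consider the event that the ball of radius $10h$ about $y$ contains exactly three points, one in each of layers 2, 3 and 4, all within $h/10$ of $y$. For large $n$, its probability is bounded below uniformly in $\beta$. On this event the three points are unmatched, since no layer-1 point is in range. Adding $y$ then gains at least $h^2/2$. Hence $\int g_1\ge ch^2$.

Neither $c$ nor $C$ depends on $\beta$, and $g_1\ge0$. For small fixed $\beta$ and large $n$, (16) gives $EB_{12}(f)\ge c'n^{1-2/d}$. By Theorem 2(a), $B_{12}(f)\ge c'n^{1-2/d}/2$ with probability tending to one when $d\ge4$.

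Now $\sum_iV_i(0)$ is $B_{12}(f)$ plus a sum of $2I$ independent random signs. Also $IS^2(0)\to2$ in probability, and $cn\le I\le Cn$ with probability tending to one. Thus
$$\frac{\bar V(0)}{S(0)}=\{1+o_p(1)\}\Big(Z_n+\frac{B_{12}(f)}{\sqrt{2I}}\Big),$$
where $Z_n$ is asymptotically standard normal given $\mathcal X$. The second term is determined by $\mathcal X$ and is at least $c''n^{1/2-2/d}$ with probability tending to one. For $d=4$ it stays bounded away from zero, so the upper limit of the coverage is below $1-\alpha$. For $d\ge5$ it diverges, so the coverage tends to zero. ∎
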